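# A Short Proof of Exponential Stability for Distributed MPC of Piecewise Affine Systems Based on Switching ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the stability theorem of Mallick, Dabiri, and De Schutter for distributed model predictive control (MPC) of piecewise affine (PWA) systems. The existing proof shows that the state reaches a terminal set in finite time and then appeals to the theory of switched systems. We instead regard the terminal controller as MPC with horizon zero. One inequality then covers both control modes, and one induction gives recursive feasibility and an explicit exponential bound. Convergence of the inner optimization is proved directly. Scalar examples show that three conditions used tacitly in the original proof cannot be omitted.

**Index Terms.** Distributed model predictive control, piecewise affine systems, exponential stability, alternating direction method of multipliers (ADMM).

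## I. Introduction

Predictive control of PWA systems leads to non-convex problems, which are traditionally solved by mixed-integer programming [2]. For networks of such systems, Mallick, Dabiri, and De Schutter [1] proposed a controller that solves only convex problems. Each subsystem fixes a sequence of PWA regions and takes part in ADMM iterations [3], revising its sequence during the early ones. The result is compared with the shifted previous solution, and a terminal feedback takes over near the origin. The main theorem of [1], its Theorem 2, states that this controller is exponentially stabilizing, with the whole feasible set as region of attraction.

The proof in [1] follows the dual-mode argument of [4], [5]. It decomposes the feasible set, invokes the ADMM convergence theorem of [3], and proves recursive feasibility and cost improvement separately. It then derives finite-time entry into the terminal set by contradiction and concludes with a result on switched systems [6]. The closest alternative is the analysis of suboptimal MPC in [7], [8], which avoids the switch of modes. That analysis imposes an extra cost condition on the warm start near the origin, and it studies a difference inclusion in the state and the whole input sequence.

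This paper treats the two modes together. In either mode the controller holds a plan, appends a terminal step, and executes the first step. In the terminal mode the plan has length zero. The value of the plan contracts by a fixed factor at every step, apart from at most one bounded jump when the mode changes. No entry-time argument, switched-systems theorem, or extended state is needed.

The underlying estimates are classical. The shift inequality is that of [9], and the passage from a quadratic bound on the value to geometric decay is standard [7], [10]. The energy in Proposition 1 is the usual one for ADMM [3], [11]. The contribution is the shorter route through these estimates and the explicit bound it gives.

Sections II and III describe the system and the switching ADMM procedure. Section IV proves the theorem. Section V shows why its printed hypotheses need three clarifications, and Section VI concludes. The Appendix treats a degenerate case that the proof in [1] does not reach.

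## II. Preliminaries

### A. Notation

Subsystems are indexed by $i\in\{1,\dots,M\}$, and $\mathcal N_i$ is the set of subsystems that influence $i$. The indices $t$, $k$, and $\tau$ count closed-loop steps, prediction steps, and ADMM iterations. Norms are Euclidean, and $N\ge1$ is the prediction horizon.

### B. Distributed Piecewise Affine Systems

Subsystem $i$ evolves by

$$
x_i^+=A_i^{(l)}x_i+B_i^{(l)}u_i+c_i^{(l)}+\sum_{j\in\mathcal N_i}A_{ij}^{(l)}x_j,\qquad x_i\in P_i^{(l)}. \tag{1}
$$

The finitely many polyhedral regions $P_i^{(l)}$ have disjoint interiors, and their union is the state constraint set $\mathcal X_i$. There are also input constraints $u_i\in\mathcal U_i$, affine coupling constraints $h_i(x_i,\{x_j\}_{j\in\mathcal N_i})\le0$, and terminal sets $\mathcal X_{\mathrm T,i}\subseteq\mathcal X_i$.

Write the global dynamics as $x^+=f(x,u)$. Let $\mathcal X$ be the set of global states satisfying all state and coupling constraints, and put $\mathcal U=\prod_i\mathcal U_i$ and $\mathcal X_{\mathrm T}=\prod_i\mathcal X_{\mathrm T,i}$.

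We adopt the two conventions on which Lemma 1 and Proposition 2 of [1] rest. First, the regions, input sets, and terminal sets are closed and convex. Second, a state on a shared face evolves by the formula of the region that the prediction assigns to it. The second convention is vacuous if the formulas agree on the face. Otherwise the region labels count as part of a trajectory, and we suppress them in the notation. Continuity of $f$ is not assumed.

### C. Centralized MPC

As in [1, Assumption 5], the local costs are

$$
\ell_i=x_i^\top Q_ix_i+u_i^\top R_iu_i+\sum_{j\in\mathcal N_i}x_j^\top Q_{ij}x_j,\qquad V_{\mathrm f,i}=x_i^\top\Phi_ix_i,
$$

with $Q_i,R_i,\Phi_i\succ0$ and, by convexity, $Q_{ij}\succeq0$. Put $\ell=\sum_i\ell_i$ and $V_{\mathrm f}=\sum_iV_{\mathrm f,i}$. Fix $0<q\le p$ such that

$$
\ell(x,u)\ge q\|x\|^2,\qquad V_{\mathrm f}(x)\le p\|x\|^2. \tag{2}
$$

**Definition 1 (Plan).** A *plan of length* $n\ge0$ *from* $x$ is a sequence $\pi=(\xi_0,\nu_0,\dots,\nu_{n-1},\xi_n)$ of states $\xi_k\in\mathcal X$ and inputs $\nu_k\in\mathcal U$ with $\xi_0=x$, $\xi_{k+1}=f(\xi_k,\nu_k)$, and $\xi_n\in\mathcal X_{\mathrm T}$. Its *value* is

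$$
V(\pi)=\sum_{k<n}\ell(\xi_k,\nu_k)+V_{\mathrm f}(\xi_n).
$$

The feasible points of the MPC problem at $x$ are the plans of length $N$ from $x$. The set of states that have such a plan is denoted by $\mathcal X_0$.

## III. Switching ADMM

### A. Local Problems

Fix the current state $x$. Subsystem $i$ optimizes over its own states and inputs on the horizon, together with copies of its neighbors' states. Its cost $F_i$ is the sum of its stage and terminal costs, evaluated with these copies.

A *switching sequence* $s_i$ assigns a region to each of its $N+1$ predicted states. Imposing these regions, their dynamics, and the initial, input, coupling, and terminal constraints defines a closed convex set $\mathcal C_i(s_i)$. For $s=(s_1,\dots,s_M)$, put $\mathcal C_s=\prod_i\mathcal C_i(s_i)$.

Collect all variables in $y=(\tilde{\mathbf x},\mathbf u)$, where $\tilde{\mathbf x}$ contains the states and their copies. The *consensus subspace* consists of those $\tilde{\mathbf x}$ in which every copy equals its original. Let $z(y)$ be the orthogonal projection of $\tilde{\mathbf x}$ onto this subspace, obtained by averaging each original with its copies. Let $r(y)=\tilde{\mathbf x}-z(y)$ and $F=\sum_iF_i$, and consider

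$$
\mathcal P_s(x):\qquad \min\{F(y): y\in\mathcal C_s,\ r(y)=0\}.
$$

By construction, a feasible point of $\mathcal P_s(x)$ is a plan of length $N$ from $x$, and $F$ is its value.

The quadratic form $F$ is positive semidefinite, and $F+\|r(\cdot)\|^2$ is positive definite. Indeed, $F(y)=0$ forces all inputs and original states to vanish, and $r(y)=0$ then forces the copies to vanish.

### B. Switching ADMM Procedure

The procedure starts from a guessed input sequence and takes for $s$ the regions visited by the resulting trajectory. The guess is *weakly feasible* if this $\mathcal P_s(x)$ is feasible. In particular, every plan of length $N$ gives a weakly feasible guess.

With $\rho>0$ and $z^0=\lambda^0=0$, the iterations are

$$
\begin{aligned}
y^\tau&=\operatorname*{arg\,min}_{y\in\mathcal C_s}\ F(y)+\langle\lambda^{\tau-1},\tilde{\mathbf x}\rangle+\tfrac\rho2\|\tilde{\mathbf x}-z^{\tau-1}\|^2,\\
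z^\tau&=z(y^\tau),\qquad r^\tau=r(y^\tau),\qquad \lambda^\tau=\lambda^{\tau-1}+\rho r^\tau .
\end{aligned}\tag{3}
$$

The minimization splits over the subsystems. Its objective is strongly convex, so it has a unique solution whenever $\mathcal C_s\neq\emptyset$.

After each of the first $T_{\rm cut}$ iterations, the subsystems may change their switching sequences. We allow any rule that keeps the local sets nonempty, as is necessary for (3) to be defined. The rule in [1] relabels predicted states that lie on a shared face. When the formulas agree there, the current iterate itself belongs to the new local set.

The next two assumptions are Assumptions 1 and 2 of [1]. The unions of local constraint sets printed there are read as intersections.

**Assumption 1.** For $x\in\mathcal X_0$, the problem $\mathcal P_s(x)$ is feasible whenever $\mathcal C_s\ne\emptyset$.

**Assumption 2.** The iterations are run to the limit $\tau\to\infty$.

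**Proposition 1.** *Under Assumptions 1 and 2, the procedure started from a weakly feasible guess returns the minimizer of $\mathcal P_s(x)$ for the final sequence $s$. In particular, it returns a plan of length $N$ from $x$.*

*Proof.* Dividing $F$ and $\lambda$ by $\rho$, we may take $\rho=1$. Let $\tau>T_{\rm cut}$, so that $s$ is fixed. By Assumption 1 and positive definiteness, $\mathcal P_s(x)$ has a unique minimizer $y^\star$.

Put $d^\tau=z^\tau-z^{\tau-1}$. Since $\lambda^\tau$ is orthogonal to the consensus subspace, the first-order condition for (3) reads

$$
\langle\nabla F(y^\tau),y-y^\tau\rangle+\langle\lambda^\tau,r(y)-r^\tau\rangle+\langle d^\tau,z(y)-z^\tau\rangle\ge0\qquad\forall y\in\mathcal C_s. \tag{4}
$$

Suppose that $\mathcal P_s(x)$ has a Lagrange multiplier, that is, a vector $\lambda^\star$ with

$$
\langle\nabla F(y^\star),y-y^\star\rangle+\langle\lambda^\star,r(y)\rangle\ge0\qquad\forall y\in\mathcal C_s. \tag{5}
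$$

This is a hypothesis of the ADMM theorem invoked in [1], and it always holds for polyhedral constraints [13, Sec. 28]. The Appendix removes it.

Add (4) at $y=y^\star$ to (5) at $y=y^\tau$. This gives

$$
2F(y^\tau-y^\star)+\langle\lambda^\tau-\lambda^\star,r^\tau\rangle+\langle z^\tau-z(y^\star),d^\tau\rangle\le0 .
$$

Put $E_\tau=\|\lambda^\tau-\lambda^\star\|^2+\|z^\tau-z(y^\star)\|^2$. The identity $2\langle a,a-b\rangle=\|a\|^2-\|b\|^2+\|a-b\|^2$ yields

$$
4F(y^\tau-y^\star)+\|r(y^\tau-y^\star)\|^2\le E_{\tau-1}-E_\tau .
$$

The left side is therefore summable. It is a positive definite form in $y^\tau-y^\star$, so $y^\tau\to y^\star$. ∎

## IV. Stability and Recursive Feasibility

### A. Assumptions

Let $\kappa$ be the terminal feedback, given by $u_i=K_i^{(l)}x_i$ on the regions $P_i^{(l)}$ that contain the origin. The following are Assumptions 4–6 of [1] in global notation. The controllability assumption of [1] is not needed.

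**Assumption 3.** For all $x\in\mathcal X_{\mathrm T}$ we have $\kappa(x)\in\mathcal U$, $f(x,\kappa(x))\in\mathcal X_{\mathrm T}$, and

$$
\ell(x,\kappa(x))+V_{\mathrm f}\big(f(x,\kappa(x))\big)\le V_{\mathrm f}(x).
$$

**Assumption 4.** The guess supplied at $t=0$ is weakly feasible.

We also state two conditions that [1] uses without listing them.

**Assumption 5.**

(a) There is $\delta>0$ with $\|x\|\ge\delta$ on $\mathcal X_0\setminus\mathcal X_{\mathrm T}$. This holds if the origin is interior to $\mathcal X_{\mathrm T}$.

(b) The coupling constraints hold on the terminal set, that is, $\mathcal X_{\mathrm T}\subseteq\mathcal X$.

In [1], part (a) supplies the constant $b>0$ in the proof of Theorem 2, and part (b) makes the shifted sequence feasible in the proof of Theorem 1. Examples 1 and 2 show that neither part can be dropped.

### B. Stabilizing Distributed MPC Algorithm

The *shift* $\pi^+$ of a plan $\pi$ of length $n\ge0$ is formed by appending $\nu_n=\kappa(\xi_n)$ and $\xi_{n+1}=f(\xi_n,\nu_n)$, and then deleting $\xi_0$ and $\nu_0$.

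**Algorithm 1** ([1, Algorithm 5]). At step $t$, if $x(t)\in\mathcal X_{\mathrm T}$, apply $u(t)=\kappa(x(t))$. Otherwise:

1. Run the switching ADMM procedure at $x(t)$. Use the supplied guess if $t=0$, and the shift of the stored plan if $t>0$.
2. If the guess is a plan and some $F_i$ is larger at the output than at the guess, replace the output by the guess. We call this a *fallback*.
3. Store the result and apply its first input.

The words "if the guess is a plan" matter only at $t=0$. They are absent from the listing in [1], but its proofs take the first stored solution to be feasible. Example 3 shows that they are needed.

**Theorem 1.** *Let Assumptions 1–5 hold, and let $x(0)\in\mathcal X_0$. Then Algorithm 1 is defined at every step, with $x(t)\in\mathcal X_0$ and $u(t)\in\mathcal U$, and*

$$
\|x(t)\|^2\le\frac{p\gamma}{q^2}\Big(1-\frac q\gamma\Big)^{t}\|x(0)\|^2,\qquad t\ge0. \tag{6}
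$$

*If $x(0)\in\mathcal X_{\mathrm T}$, this holds for every $\gamma\ge p$. Otherwise it holds for every $\gamma\ge\max\{p,V_0/\delta^2\}$, where $V_0$ is the value of the first stored plan.*

*Thus the origin is exponentially stable with region of attraction $\mathcal X_0$. If the constraint sets are bounded, one $\gamma$ serves all of $\mathcal X_0$.*

*Proof.* By Assumptions 3 and 5(b), appending a terminal step to a plan gives a plan of no greater value. In particular, $\mathcal X_{\mathrm T}\subseteq\mathcal X_0$. Deleting the first step lowers the value by $\ell(\xi_0,\nu_0)$. So for every plan $\pi$, including one of length zero, $\pi^+$ is a plan of the same length and

$$
0\le V(\pi^+)\le V(\pi)-q\|\xi_0\|^2. \tag{7}
$$

Let $\pi_t$ be the plan of length zero from $x(t)$ if $x(t)\in\mathcal X_{\mathrm T}$, and the stored plan otherwise. Put $V_t=V(\pi_t)$. The plan $\pi_0$ exists by Assumption 4 and Proposition 1.

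Given $\pi_t$, the algorithm applies, in either mode, the input $\nu_0$ that the shift deletes. Hence $\pi_t^+$ is a plan from $x(t+1)$. There are three cases.

- If $x(t)\in\mathcal X_{\mathrm T}$, then $\pi_t^+$ has length zero. So $x(t+1)\in\mathcal X_{\mathrm T}$ and $V_{t+1}=V(\pi_t^+)$.
- If $x(t),x(t+1)\notin\mathcal X_{\mathrm T}$, then $\pi_t^+$ is the next guess, and Proposition 1 applies. Step 2 keeps the output only if no local cost has risen, so $\pi_{t+1}$ is a plan with $V_{t+1}\le V(\pi_t^+)$.
- If $x(t)\notin\mathcal X_{\mathrm T}$ and $x(t+1)\in\mathcal X_{\mathrm T}$, then $V_{t+1}\le p\|x(t+1)\|^2\le(p/q)V(\pi_t^+)$ by (2). By the first case, this happens at most once.

By induction $\pi_t$ exists for all $t$, which proves the feasibility claims.

Moreover, $V_t\le\gamma\|x(t)\|^2$ for all $t$. Inside $\mathcal X_{\mathrm T}$ this follows from (2). Outside it, only the second case has occurred, so $V_t\le V_0\le\gamma\delta^2\le\gamma\|x(t)\|^2$.

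Thus (7) gives $V(\pi_t^+)\le(1-q/\gamma)V_t$ at every step. Multiplying these inequalities, with at most one factor $p/q$, we obtain

$$
q\|x(t)\|^2\le V_t\le\frac pq\Big(1-\frac q\gamma\Big)^tV_0\le\frac{p\gamma}q\Big(1-\frac q\gamma\Big)^t\|x(0)\|^2 ,
$$

which is (6). Finally, bounded constraint sets give a common bound on $V_0$. ∎

*Remark 1.* Theorem 1 contains Theorems 1 and 2 of [1]. Finite-time entry is now a consequence: by Assumption 5(a), $x(t)\in\mathcal X_{\mathrm T}$ as soon as the right side of (6) is below $\delta^2$.

*Remark 2.* Uniform constants are also available for unbounded polyhedral constraint sets, provided step $0$ is not a fallback. Hoffman's bound [14] states that for each matrix $G$ there is a constant $c$ such that every nonempty set $\{y:Gy\le b\}$ has a point of norm at most $c\|b\|$. There are finitely many sequences $s$, so by Proposition 1 every ADMM output has value at most $c'(1+\|x\|)^2$ for a constant $c'$.

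By Assumption 5(a), a single $\gamma\ge p$ then gives $V_t\le\gamma\|x(t)\|^2$ at all steps other than fallbacks. At most $N-1$ fallbacks occur in a row, since following a plan for $N$ steps leads into $\mathcal X_{\mathrm T}$. The same multiplication therefore proves (6) on all of $\mathcal X_0$ with this $\gamma$ and the exponent $t/N$.

## V. Illustrative Examples

Each example has one scalar subsystem, uses $\kappa=0$, and satisfies the six assumptions printed in [1]. Together they show that the conclusions of [1] fail if any one of the three clarifications in Section IV is removed.

**Example 1 (Assumption 5(a)).** Let

$$
x^+=\tfrac12\min\{x,2-x\}+u,\qquad \mathcal X=\mathcal U=[0,2],\qquad \mathcal X_{\mathrm T}=\{0\},
$$

with $N=2$, $\ell=x^2+u^2$, and $V_{\mathrm f}=x^2$. A plan from $\varepsilon\in(0,1)$ has $\xi_1\ge\varepsilon/2>0$, and $\xi_2=0$ then forces $\xi_1=2$. Take this unique plan as the guess. Then $x(1)=2$ however small $\varepsilon$ is, so the origin is not stable.

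**Example 2 (Assumption 5(b)).** Let

$$
x^+=x/2+u,\qquad |x|\le6,\qquad |u|\le1,\qquad h(x)=3-x,\qquad \mathcal X_{\mathrm T}=[-3,3],
$$

with $N=2$, $\ell=x^2+u^2$, and $V_{\mathrm f}=2x^2$. The only plan from $6$ has states $6,4,3$, so it leads to $x(1)=4\notin\mathcal X_{\mathrm T}$. Every trajectory from $4$ has $\xi_2\le5/2$, which violates $h\le0$. Feasibility is lost.

**Example 3 (The first comparison).** Let

$$
x^+=\max\{0,3x-3\}+u,\qquad \mathcal X=[-1,3],\qquad |u|\le2,\qquad \mathcal X_{\mathrm T}=[-1,1],
$$

with $N=1$, $\ell=x^2+3u^2$, and $V_{\mathrm f}=x^2$. The only plan from $2$ uses $u=-2$, ends at $1$, and has value $17$. The guess $u=0$ ends at $3$ and costs $13$. It is weakly feasible, because $1$ and $3$ both lie in the region $[1,3]$.

An unconditional comparison selects this guess. Then $x(1)=3$, and every admissible input gives $x(2)\ge4$, which is outside $\mathcal X$.

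## VI. Conclusions

Regarding the terminal controller as a plan of length zero reduces the closed-loop analysis of [1] to the single inequality (7). Recursive feasibility and an explicit decay rate follow from the same induction. The proof of Theorem 1 asks only that the optimizer return a plan, so it applies to any distributed solver with this property. As in [1], finite termination of the ADMM iterations is not covered.

## Appendix: Proposition 1 Without a Multiplier

For non-polyhedral constraints, (5) may have no solution, and the theorem of [3] does not apply. Ryu, Liu, and Yin [12] study asymptotic feasibility and optimality in such cases. Here we show directly that $y^\tau\to y^\star$. The monotonicity of the quantity $G_\tau$ below is known [15].

Keep $\rho=1$ and $\tau>T_{\rm cut}$, and put $L_\tau=F(y^\tau)+\langle\lambda^\tau,r^\tau\rangle$. Since $F$ is a quadratic form, (4) is equivalent to

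$$
L_\tau+F(y-y^\tau)\le F(y)+\langle\lambda^\tau,r(y)\rangle+\langle d^\tau,z(y)-z^\tau\rangle\qquad\forall y\in\mathcal C_s .
$$

Let $\Delta^\tau=y^{\tau+1}-y^\tau$. Use this inequality at index $\tau$ with $y=y^{\tau+1}$, at index $\tau+1$ with $y=y^\tau$, and at index $\tau$ with $y=y^\star$:

$$
L_\tau+F(\Delta^\tau)\le L_{\tau+1}-\|r^{\tau+1}\|^2+\langle d^\tau,d^{\tau+1}\rangle, \tag{8}
$$

$$
L_{\tau+1}+F(\Delta^\tau)\le L_\tau+\langle r^{\tau+1},r^\tau\rangle-\|d^{\tau+1}\|^2, \tag{9}
$$

$$
L_\tau+F(y^\tau-y^\star)\le F(y^\star)+\langle d^\tau,z(y^\star-y^\tau)\rangle . \tag{10}
$$

With $G_\tau=\|r^\tau\|^2+\|d^\tau\|^2$, adding (8) and (9) gives

$$
4F(\Delta^\tau)+\|r(\Delta^\tau)\|^2\le G_\tau-G_{\tau+1}.
$$

Hence $r^\tau$ is bounded and $\sum\|\Delta^\tau\|^2<\infty$. Since $d^{\tau+1}=z(\Delta^\tau)$, the last term of (8) is absolutely summable. So $L_\tau$ has a limit $L\in(-\infty,\infty]$.

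Add the bounded term $\|r^\tau\|^2$ to both sides of (10). The left side is then at least a positive definite form in $y^\tau-y^\star$ minus a constant, while the right side grows at most linearly. Thus $y^\tau$ is bounded. As $d^\tau\to0$, (10) becomes

$$
L_\tau+F(y^\tau-y^\star)\le F(y^\star)+o(1). \tag{11}
$$

In particular $L$ is finite, and (8) then gives $r^\tau\to0$.

Every cluster point of $y^\tau$ is therefore feasible for $\mathcal P_s(x)$, so $\liminf F(y^\tau)\ge F(y^\star)$. Also $\limsup\langle\lambda^\tau,r^\tau\rangle\ge0$, because

$$
2\langle\lambda^\tau,r^\tau\rangle\ge\|\lambda^\tau\|^2-\|\lambda^{\tau-1}\|^2
$$

and $\|\lambda^\tau\|^2$ cannot keep falling by a fixed amount. It follows that $L\ge F(y^\star)$, and (11) gives $F(y^\tau-y^\star)\to0$. Together with $r^\tau\to0$, this proves $y^\tau\to y^\star$. ∎
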